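# Identification from Aliased Multisines: An Elementary Consistency Proof for Compact or Well-Separated Model Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable continuous-time system driven by a multisine can be identified from stationary output samples in white noise even when sampling aliases the input. González, van Haren, Oomen and Rojas derived strong consistency of the prediction error method in this setting, with overlapping frequencies allowed, from a uniform law of large numbers. This letter replaces the uniform law by a geometric sum, the Cauchy–Schwarz inequality and a scalar strong law that is proved in a few lines. The argument bounds the error in the aliased output amplitudes over any set of stable models that contains the true system. Parameter consistency follows for identifiable, continuously parametrized models on a compact set, which covers the setting of the uniform law, and more generally when the true parameter is well separated. A first-order example shows that identifiability alone is not enough when all stable models are admitted.

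***Index terms:*** System identification; aliasing; prediction error method; strong consistency.

## I. Introduction

Slow sampling folds the frequencies of a signal into the fundamental band, where several of them may land on the same point. If the input is a known multisine, the folded output can still determine the system.

González, van Haren, Oomen and Rojas [1] gave a statistical account of this fact. They showed that the least-squares frequency response estimator is well defined and unbiased exactly when no input frequencies overlap [1, Thm. 3.1]. Their main parametric theorem [1, Thm. 4.2] allows overlap, and states that the prediction error method is strongly consistent under an identifiability condition. The later work [2] treats multivariable systems and gives finite-sample concentration bounds, but assumes that there is no overlap.

The proof of [1, Thm. 4.2] rests on Lemma 8.2 of Ljung [3], which gives almost sure convergence of the cost function uniformly in the parameters. That lemma depends in turn on an ergodic theorem for uniformly stable families of filters [3, Thm. 2B.1]. It is formulated for smooth parametrizations on a compact parameter set, a hypothesis that the statement in [1] does not repeat. Compactness is also assumed in the classical theory of nonlinear least squares [4], [5]; see [6] for noncompact parameter sets.

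For a multisine input, uniform convergence is unnecessary. After the overlapping frequencies are merged, the estimator sees the noise only through finitely many averages, none of which depends on the parameters. This observation leads to the following contributions.

- **C1.** We give a short, self-contained proof of the consistency theorem for compact parameter sets and continuous parametrizations. The proof also covers noncompact sets on which the true parameter is well separated.
- **C2.** We deduce consistency over all stable rational models of given degrees, provided that the true numerator and denominator are coprime and that at least as many input lines as there are parameters overlap no other line.
- **C3.** We show that [1, Thm. 4.2] is false if it is read literally, with minimization over all stable models and identifiability as the only assumption. A hypothesis such as those in C1 or C2 is therefore unavoidable.

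We also prove [1, Thm. 3.1] in full. Its original proof is already elementary, and the only saving there is the Vandermonde factorization.

The individual tools are classical. Comparing the cost at the estimate with the cost at the true parameter is the basic inequality of least squares [5], [7]. The strong law is proved by Rajchman's method [8, Thm. 5.1.2], the annihilating filter in Section III goes back to Prony, and the linear equations behind C2 are those of Levy [9]. Geometric sums are used in [1] to find the asymptotic covariance and the rank of the limiting normal matrix. Here they are applied to the merged amplitudes, which turns them into a lower bound valid for every model at once.

Section II describes the setting. Sections III and IV treat the nonparametric and parametric estimators, Section V contains the counterexample, and Section VI concludes.

*Notation:* We write $p$ for differentiation and $q$ for the forward shift, $qd(k)=d(k+1)$. Vectors and matrices are bold, $(\cdot)^{\mathsf H}$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean norm.

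## II. Problem formulation

A real, asymptotically stable, single-input single-output linear system $x(t)=G_0(p)u(t)$ is excited by

$$
u(t)=a_0+\sum_{\ell=1}^M a_\ell\cos(\omega_\ell t+\phi_\ell)=\sum_{s\in\mathcal S}\alpha_s e^{st},
$$

where $0<\omega_1<\dots<\omega_M$ and all $a_\ell$ are nonzero. The elements of $\mathcal S=\{0,\pm\mathrm i\omega_1,\dots,\pm\mathrm i\omega_M\}$ are called the *input lines*. Their amplitudes $\alpha_0=a_0$ and $\alpha_{\pm\mathrm i\omega_\ell}=\frac{a_\ell}{2}e^{\pm\mathrm i\phi_\ell}$ are nonzero.

Let $\boldsymbol\zeta^{\mathsf H}(kh)$ be the row vector with entries $\alpha_se^{skh}$, and let $\mathbf G_0^{\mathrm f}$ be the column vector with entries $G_0(s)$, both indexed by $s\in\mathcal S$. In the stationary regime, the measurements are

$$
y(kh)=\boldsymbol\zeta^{\mathsf H}(kh)\mathbf G_0^{\mathrm f}+v(kh),\qquad k=1,\dots,N. \tag{1}
$$

The noise samples are real and uncorrelated, with mean zero and variance $\sigma^2$. The sampling period $h>0$ is arbitrary. This includes the setting of [1], where the noise is i.i.d. and $h\ge\pi/\omega_M$.

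Let $z_1,\dots,z_r$ be the distinct values of $e^{sh}$, $s\in\mathcal S$. They lie on the unit circle. Two lines *overlap* if they give the same value. We merge overlapping lines by means of the $r\times(2M+1)$ matrix $\mathbf T$ defined by

$$
(\mathbf{Tw})_j=\sum_{s:\ e^{sh}=z_j}\alpha_sw_s .
$$

For every $\mathbf w\in\mathbb C^{2M+1}$, collecting equal exponentials gives

$$
d(k):=\boldsymbol\zeta^{\mathsf H}(kh)\mathbf w=\sum_{j=1}^r c_jz_j^k,\qquad \mathbf c=\mathbf{Tw}. \tag{2}
$$

The normal matrix $\mathbf Z=\sum_{k=1}^N\boldsymbol\zeta(kh)\boldsymbol\zeta^{\mathsf H}(kh)$ satisfies $\mathbf w^{\mathsf H}\mathbf{Zw}=\sum_{k=1}^N|d(k)|^2$.

## III. The least-squares frequency response estimator

The nonparametric estimator is

$$
\hat{\mathbf G}^{\mathrm f}=\mathbf Z^{-1}\sum_{k=1}^N\boldsymbol\zeta(kh)y(kh). \tag{3}
$$

**Assumption 3.1 (No overlap).** We have $r=2M+1$. Equivalently, $\omega_\ell\notin\frac{\pi}{h}\mathbb Z$ for all $\ell$, and $\omega_\ell\pm\omega_\tau\notin\frac{2\pi}{h}\mathbb Z$ for all $\ell\ne\tau$.

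**Theorem 3.1** ([1, Thm. 3.1]). *Let $N>2M$. The estimator (3) is well defined and unbiased if and only if Assumption 3.1 holds. Its covariance is then $\sigma^2\mathbf Z^{-1}$.*

*Proof:* If $r<2M+1$, then $\mathbf T$ has a nonzero null vector, and $\mathbf Z$ is singular by (2).

Let $r=2M+1$, so that $\mathbf T$ is invertible, and suppose that $\mathbf w^{\mathsf H}\mathbf{Zw}=0$. Then $d(1)=\dots=d(r)=0$. Applying the filter $\prod_{l\ne j}(q-z_l)$ to (2) at $k=1$ uses only these samples, and gives

$$
0=c_jz_j\prod_{l\ne j}(z_j-z_l).
$$

Hence $\mathbf c=\mathbf 0$ and $\mathbf w=\mathbf 0$, so $\mathbf Z$ is invertible. By (1), $\hat{\mathbf G}^{\mathrm f}-\mathbf G_0^{\mathrm f}=\mathbf Z^{-1}\sum_k\boldsymbol\zeta(kh)v(kh)$, and the sum has mean zero and covariance $\sigma^2\mathbf Z$. ∎

Assumption 3.1 is not imposed in the rest of this letter.

## IV. Consistency of parametric estimators

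Let $G(p,\boldsymbol\theta)$, $\boldsymbol\theta\in\Theta\subseteq\mathbb R^{n_\theta}$, be a family of real, asymptotically stable models, with $G(p,\boldsymbol\theta_0)=G_0(p)$ for some $\boldsymbol\theta_0\in\Theta$. Let $\mathbf G^{\mathrm f}(\boldsymbol\theta)$ have entries $G(s,\boldsymbol\theta)$, $s\in\mathcal S$. The prediction error method minimizes

$$
V_{\mathrm t}(\boldsymbol\theta)=\sum_{k=1}^N\big(y(kh)-\boldsymbol\zeta^{\mathsf H}(kh)\mathbf G^{\mathrm f}(\boldsymbol\theta)\big)^2 .
$$

With $\boldsymbol\Phi_{\boldsymbol\zeta}=\lim_{N\to\infty}\mathbf Z/N$, the identifiability condition of [1] is that, for $\boldsymbol\theta\in\Theta$,

$$
\mathbf G^{\mathrm f}(\boldsymbol\theta)-\mathbf G_0^{\mathrm f}\in\operatorname{Ker}(\boldsymbol\Phi_{\boldsymbol\zeta})\ \Longrightarrow\ \boldsymbol\theta=\boldsymbol\theta_0. \tag{4}
$$

The proof compares two vectors in $\mathbb C^r$, the error in the merged output amplitudes and the vector of noise averages:

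$$
\mathbf c(\boldsymbol\theta)=\mathbf T\big(\mathbf G^{\mathrm f}(\boldsymbol\theta)-\mathbf G_0^{\mathrm f}\big),\qquad
(\boldsymbol\eta_N)_j=\frac1N\sum_{k=1}^Nv(kh)z_j^{-k}.
$$

### A. The consistency theorem

**Lemma 4.1.** *Let $\kappa=\sum_{j\ne l}|z_j-z_l|^{-1}$, where the sum is over ordered pairs. Every sequence (2) satisfies*

$$
\bigg|\sum_{k=1}^N|d(k)|^2-N\|\mathbf c\|^2\bigg|\le\kappa\|\mathbf c\|^2. \tag{5}
$$

*Proof:* The difference equals $\sum_{j\ne l}c_j\bar c_l\sum_{k=1}^N(z_j/z_l)^k$. The geometric sum has modulus at most $2/|z_j-z_l|$, and $2|c_jc_l|\le\|\mathbf c\|^2$. ∎

Dividing (5) by $N$ and letting $N\to\infty$ gives $\boldsymbol\Phi_{\boldsymbol\zeta}=\mathbf T^{\mathsf H}\mathbf T$. Thus (4) says that $\mathbf c(\boldsymbol\theta)$ vanishes only at $\boldsymbol\theta_0$.

**Lemma 4.2.** *With probability 1, $\boldsymbol\eta_N\to\mathbf 0$.*

*Proof:* Fix $j$. For $n^2\le N<(n+1)^2$,

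$$
|(\boldsymbol\eta_N)_j|\le W_n:=\frac1{n^2}\bigg|\sum_{k=1}^{n^2}v(kh)z_j^{-k}\bigg|+\frac1{n^2}\sum_{k=n^2+1}^{n^2+2n}|v(kh)|.
$$

The first term has $L^2$ norm $\sigma/n$, and the second has $L^2$ norm at most $2\sigma/n$. Therefore $\mathbb E\{\sum_nW_n^2\}\le\sum_n9\sigma^2/n^2<\infty$, and $W_n\to0$ with probability 1. ∎

The next theorem is Contribution C1. Part (b) is [1, Thm. 4.2], with the compactness and continuity required by its original proof made explicit.

**Theorem 4.1.** *Let $\hat{\boldsymbol\theta}_N\in\Theta$ satisfy $V_{\mathrm t}(\hat{\boldsymbol\theta}_N)\le V_{\mathrm t}(\boldsymbol\theta_0)$, as every minimizer does.*

*(a) For any $\Theta$ and all $N\ge2\kappa$,*

$$
\|\mathbf c(\hat{\boldsymbol\theta}_N)\|\le4\|\boldsymbol\eta_N\|. \tag{6}
$$

*In particular, $\mathbf c(\hat{\boldsymbol\theta}_N)\to\mathbf 0$ with probability 1.*

*(b) If (4) holds, $\Theta$ is compact and $\mathbf G^{\mathrm f}$ is continuous, then $\hat{\boldsymbol\theta}_N\to\boldsymbol\theta_0$ with probability 1.*

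*(c) The conclusion of (b) holds without compactness or continuity if $\boldsymbol\theta_0$ is well separated, that is, if*

$$
\inf\{\|\mathbf c(\boldsymbol\theta)\|:\boldsymbol\theta\in\Theta,\ \|\boldsymbol\theta-\boldsymbol\theta_0\|\ge\varepsilon\}>0\quad\text{for every }\varepsilon>0. \tag{7}
$$

*Proof:* Take $\mathbf w=\mathbf G^{\mathrm f}(\hat{\boldsymbol\theta}_N)-\mathbf G_0^{\mathrm f}$ in (2), so that $d$ is real and $\mathbf c=\mathbf c(\hat{\boldsymbol\theta}_N)$. The hypothesis reads $\sum_k(v(kh)-d(k))^2\le\sum_kv(kh)^2$. For $N\ge2\kappa$, Lemma 4.1, this hypothesis and the Cauchy–Schwarz inequality give, in turn,

$$
\frac N2\|\mathbf c\|^2\le\sum_{k=1}^Nd(k)^2\le2\sum_{k=1}^Nv(kh)d(k)=2N\boldsymbol\eta_N^{\mathsf H}\mathbf c\le2N\|\boldsymbol\eta_N\|\|\mathbf c\|.
$$

Together with Lemma 4.2, this proves (a), and (c) follows at once.

For (b), fix a noise realization with $\boldsymbol\eta_N\to\mathbf 0$. By (a) and continuity, every limit point of $\hat{\boldsymbol\theta}_N$ is a zero of $\mathbf c(\cdot)$, and so equals $\boldsymbol\theta_0$ by (4). A sequence in a compact set with only one limit point converges to it. ∎

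**Remark 4.1.** Merging the lines is what makes (a) hold for every $\Theta$. The convergence of $\mathbf Z/N$ alone leaves an error proportional to $\|\mathbf w\|^2$, which $\mathbf w^{\mathsf H}\boldsymbol\Phi_{\boldsymbol\zeta}\mathbf w$ does not control when lines overlap. The error in (5) is proportional to $\mathbf w^{\mathsf H}\boldsymbol\Phi_{\boldsymbol\zeta}\mathbf w$ itself. For a measurable estimator and $N\ge2\kappa$, (6) also gives $\mathbb E\{\|\mathbf c(\hat{\boldsymbol\theta}_N)\|^2\}\le16r\sigma^2/N$.

**Remark 4.2.** The limiting cost in [1] equals $\sigma^2+\|\mathbf c(\boldsymbol\theta)\|^2$. Condition (7) is therefore the standard hypothesis for passing from uniform convergence of costs to convergence of minimizers [10, Thm. 5.7]. Part (c) shows that here it suffices by itself.

### B. Rational models without compactness

Let $G(p,\boldsymbol\theta)=B(p)/A(p)$, where $A$ is monic of degree $n_a$ and $\deg B\le n_b\le n_a$. The vector $\boldsymbol\theta$ lists the $n_\theta=n_a+n_b+1$ free coefficients, and $\Theta$ consists of all $\boldsymbol\theta$ for which $A$ is Hurwitz. Contribution C2 is the following consequence of Theorem 4.1(a).

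**Corollary 4.1.** *Suppose that the true polynomials $A_0$ and $B_0$ are coprime, and that at least $n_\theta$ input lines overlap no other line. Then every estimator as in Theorem 4.1 converges to $\boldsymbol\theta_0$ with probability 1.*

*Proof:* Choose $n_\theta$ such lines. For each of them, $\alpha_s(G(s,\boldsymbol\theta)-G_0(s))$ is an entry of $\mathbf c(\boldsymbol\theta)$. Hence $g_N(s):=G(s,\hat{\boldsymbol\theta}_N)\to G_0(s)$ with probability 1.

At these lines, the equations $B(s)-g_N(s)A(s)=0$ form a square linear system for $\boldsymbol\theta$, solved by $\hat{\boldsymbol\theta}_N$. Its matrix and right-hand side converge to those of the system $B(s)-G_0(s)A(s)=0$, solved by $\boldsymbol\theta_0$. By Cramer's rule, it suffices to show that the limiting matrix is nonsingular.

A null vector is a pair of complex polynomials with $\deg\tilde A<n_a$ and $\deg\tilde B\le n_b$ such that $\tilde BA_0-B_0\tilde A$ vanishes at the $n_\theta$ chosen lines. This polynomial has degree less than $n_\theta$, so it is zero. By coprimality, $A_0$ divides $\tilde A$. Thus $\tilde A=0$, and then $\tilde B=0$. ∎

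## V. A first-order counterexample

This section establishes Contribution C3. Consider all stable first-order models

$$
G(p,\boldsymbol\theta)=\frac b{p+a},\qquad \boldsymbol\theta=(a,b)\in\Theta=(0,\infty)\times\mathbb R,\qquad\boldsymbol\theta_0=(1,1).
$$

Let $h=2\pi/3$, let the noise be i.i.d. standard Gaussian, and take

$$
u(t)=(p+1)(1+\cos t-\cos2t).
$$

This is a multisine with $\omega_1=1$, $\omega_2=2$ and nonzero amplitudes, and $h\ge\pi/\omega_2$.

**Proposition 5.1.** *In this example (4) holds, but no sequence of minimizers of $V_{\mathrm t}$ over $\Theta$ converges to $\boldsymbol\theta_0$, even in probability.*

*Proof:* The line $0$ aliases to $z_1=1$, the lines $\mathrm i$ and $-2\mathrm i$ to $z_2=e^{2\pi\mathrm i/3}$, and their conjugates to $z_3=\bar z_2$. The contributions of $G_0$ at $z_2$ cancel, so $\mathbf c(\boldsymbol\theta)$ has the entries

$$
c_1=\frac ba-1,\qquad
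c_2=\frac b2\left(\frac{1+\mathrm i}{a+\mathrm i}-\frac{1-2\mathrm i}{a-2\mathrm i}\right)=\frac{3\mathrm i\,b(a-1)}{2(a^2+2-\mathrm ia)},\qquad c_3=\bar c_2 .
$$

They all vanish only if $a=b=1$, which proves (4).

The number $c_2$ is a real multiple of $-a+\mathrm i(a^2+2)$. For $1/2\le a\le4$ we have $(a^2+2)/a\le5$, so $\mathbf c(\boldsymbol\theta)$ lies in the closed cone

$$
\mathcal C=\{\mathbf c\in\mathbb C^3:|\operatorname{Im}c_2|\le5|\operatorname{Re}c_2|\}.
$$

On the other hand, the stable models $\tilde{\boldsymbol\theta}_N=(N^{-1/2},N^{-1/2})$ satisfy

$$
\sqrt N\,\mathbf c(\tilde{\boldsymbol\theta}_N)\to\mathbf g:=\big[0,\,-\tfrac{3\mathrm i}4,\,\tfrac{3\mathrm i}4\big]^\top\notin\mathcal C .
$$

Let $3\delta>0$ be the distance from $\mathbf g$ to $\mathcal C$.

Now let $N$ be a multiple of 3. The geometric sums in the proof of Lemma 4.1 vanish, and hence

$$
V_{\mathrm t}(\boldsymbol\theta)-V_{\mathrm t}(\boldsymbol\theta_0)=\big\|\sqrt N\,\mathbf c(\boldsymbol\theta)-\sqrt N\,\boldsymbol\eta_N\big\|^2-N\|\boldsymbol\eta_N\|^2. \tag{8}
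$$

Moreover, $\sqrt N\boldsymbol\eta_N=[\xi_1,\ \xi_2+\mathrm i\xi_3,\ \xi_2-\mathrm i\xi_3]^\top$, where $\xi_1,\xi_2,\xi_3$ are independent centered Gaussian variables with variances $1,\frac12,\frac12$. The event $\|\sqrt N\boldsymbol\eta_N-\mathbf g\|<\delta$ therefore has a probability $\rho>0$ that does not depend on $N$.

On this event, the first norm in (8) exceeds $2\delta$ whenever $1/2\le a\le4$. For large $N$, it is less than $2\delta$ at $\tilde{\boldsymbol\theta}_N$. Thus, for every large multiple $N$ of 3, with probability at least $\rho$ no model with $1/2\le a\le4$ minimizes $V_{\mathrm t}$. Since the true value is $a=1$, the claim follows. ∎

The example has two parameters and three distinct aliased frequencies, so counting distinct aliased frequencies does not ensure consistency over all stable models. Exactly $n_\theta-1$ of its lines overlap no other line. The number $n_\theta$ in Corollary 4.1 therefore cannot be lowered in general, even if (4) is assumed.

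## VI. Conclusions

Once overlapping lines are merged, a single chain of inequalities bounds the error in the fitted output amplitudes by finitely many noise averages. This proves the consistency theorem of [1] for identifiable, continuously parametrized compact model sets, without a uniform law of large numbers and with noise that need only be uncorrelated. The same bound covers well-separated model sets, and all stable rational models of given degrees when the true polynomials are coprime and enough lines are free of overlap. Under identifiability alone, models near the stability boundary can fit the data better than all models near the true one, and consistency can fail.
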